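# Explaining robust additive preferences by swaps of bounded order: the worst-case length up to a constant factor per criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary preference of the additive utility model can sometimes be justified by a chain of simple comparisons, each of which is a dominance or a swap changing at most $k$ criteria. Belahcene, Labreuche, Maudet, Mousseau and Ouerdane showed that, for $k=2$ and binary reference scales, a short chain can be found in polynomial time whenever a chain exists. They asked how the length depends on the scales in general. We consider $n>k\ge2$ criteria whose scales have sizes $2\le p_1\le\dots\le p_n$. We show that the worst-case length of a shortest chain between two alternatives on these scales lies between $C_k^{-(n-k)}p_1\cdots p_{n-k}$ and $2p_1\cdots p_{n-k}$, where $C_k$ depends only on $k$. Moreover, for every fixed order $k\ge2$ and scale size $p\ge2$ other than $k=p=2$, shortest chains can be exponentially long in $n$, and deciding whether a chain exists is PSPACE-complete.

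## 1 Introduction

A decision maker (DM) who has compared a few alternatives has usually not determined her utility function. Robust ordinal regression [2] therefore recommends $x$ over $y$ only when all the additive utilities that fit her answers agree. Such a conclusion is reliable, but its proof is a linear program, which she can hardly be asked to check.

Belahcene, Labreuche, Maudet, Mousseau and Ouerdane [1], inspired by the even swaps method [3], proposed to show her a chain of alternatives leading from $x$ to $y$. Each step is either a Pareto dominance or a *preference swap*, that is, a necessary preference between alternatives that differ on few criteria. The value of this approach depends on how long the chain must be and how hard it is to find.

For swaps on two criteria, [1] treats two extreme situations. If the DM's statements use two levels per criterion, explanations reduce to bipartite matchings, so they are short and easy to compute. If the number of levels is unrestricted, then with three criteria the length can grow linearly with that number. The first open question of [1] asks for the general relation between the scales and the length.

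The aim of this paper is to determine that relation, for swaps of any bounded order $k\ge2$. With $n>k$ criteria, the worst-case length is the product of the $n-k$ smallest scale sizes, up to a factor per criterion that depends only on $k$. In particular, for swaps of order 2, scales with $p$ levels and any fixed $n\ge3$, it is
$$\Theta(p^{\,n-2}).$$
The lower bound holds even if the DM has only stated swaps of order 2. We also show that neither hypothesis of the matching theorem can simply be dropped. With three levels per criterion, or with swaps of order three, the worst-case length is exponential in $n$ and the existence problem is PSPACE-complete.

Section 2 gives the definitions and reviews earlier work. Section 3 shows how to turn additive invariants into preference information. Section 4 presents the bounds for arbitrary scales, and Section 5 deals with small scales. The two longer proofs are in Appendix A.

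## 2 Background notions and related work

### 2.1 The necessary preference relation

Alternatives are elements of $X=X_1\times\dots\times X_n$, where $X_i\subseteq\mathbb R$. The *preference information* $\mathcal P$ is a finite set of statements $a\succsim b$ with $a,b\in X$. The *reference scale* $V_i\subseteq X_i$ is a nonempty finite set containing every value that $\mathcal P$ uses on criterion $i$. Its elements are called *levels*, and $V=V_1\times\dots\times V_n$.

A utility $u(x)=\sum_iu_i(x_i)$ is *compatible* if each $u_i$ is nondecreasing and $u(a)\ge u(b)$ for every statement $a\succsim b$ of $\mathcal P$. The *necessary preference relation* $\mathcal N$ consists of the pairs $(x,y)$ such that $u(x)\ge u(y)$ for all compatible $u$. It is transitive and contains the dominance relation $\mathcal D=\{(x,y):x_i\ge y_i\text{ for all }i\}$. Membership in $\mathcal N$ is decided by a linear program of polynomial size [1, 2].

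### 2.2 Explanations and their length

A *swap of order $r$* is a pair in $\mathcal N\setminus\mathcal D$ whose members differ on exactly $r$ criteria. We write $\Delta_r$ for the set of these swaps.

**Definition 1 (Explanation).** A *$k$-explanation* of $(x,y)$ of *length* $\ell$ is a sequence $x=x^0,x^1,\dots,x^\ell=y$ in $X$ in which each step $(x^j,x^{j+1})$ is a dominance or a swap of order at most $k$. The set of pairs that have a $k$-explanation is $\mathcal E_k$.

We count steps rather than terms. Swaps of order 1 exist only when $\mathcal P$ forces two values of a criterion to have equal utility. This degenerate case is left aside in [1]. We allow it, but it does not occur in our constructions.

**Definition 2 (Worst-case length).** $L_k(p_1,\dots,p_n)$ is the largest length of a shortest $k$-explanation, over all instances with $|V_i|\le p_i$ and all $(x,y)\in\mathcal E_k$ with $x,y\in V$. When every $p_i$ equals $p$, we write $L_k(n;p)$.

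Alternatives outside $V$ are covered by adding their values to the scales, which increases each $p_i$ by at most 2. Intermediate values outside the scales are of no help, as remarked in [1].

**Lemma 1 (Rounding).** *If $x,y\in V$ have a $k$-explanation of length $\ell$, they have one of length $\ell$ whose terms all lie in $V$.*

*Proof.* Let $R_i(a)$ be the largest level of $V_i$ not exceeding $a$, or $\min V_i$ if there is none. Let $R$ apply these maps coordinatewise. Each $R_i$ is nondecreasing and fixes $V_i$, so $u\circ R$ is compatible whenever $u$ is. Hence $R$ preserves $\mathcal N$. It also preserves $\mathcal D$, and it does not increase the number of criteria on which two alternatives differ. Apply $R$ to every term. ∎

**Example 1.** Take four criteria with levels $0,1,2$ and the following swaps, where $\star$ denotes a common value:
$$(1,0,\star,\star)\succsim(0,1,\star,\star),\qquad(\star,1,2,\star)\succsim(\star,2,1,\star),$$
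$$(\star,\star,1,0)\succsim(\star,\star,0,1),\qquad(2,\star,\star,1)\succsim(1,\star,\star,2).$$
Adding the four utility inequalities shows that $x=(2,0,2,0)$ is necessarily preferred to $y=(0,2,0,2)$. We shall see that this pair has no 2-explanation.

### 2.3 Earlier results

We number the results of [1] as in its arXiv version.

- For binary scales, Theorem 8 of [1] characterizes $\mathcal E_2$ by a matching condition. This gives a polynomial algorithm, and explanations with at most $\lfloor n/2\rfloor+1$ steps. If moreover $\mathcal P\subseteq\Delta_2$, then $\mathcal E_2=\mathcal N$.
- Theorem 7 of [1] gives instances with three criteria, having $q+1$, $q+1$ and $2q+1$ levels, in which a shortest 2-explanation has $2q$ steps.

The same authors later studied explanations based on cancellation, for which minimizing the length is NP-complete [4]. Amoussou et al. [5] work with binary scales and admit further kinds of steps. Both papers change the notion of explanation, and we know of no later bound on $L_k$ for non-binary scales.

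The closest work outside decision aiding is in combinatorial reconfiguration. Cardinal et al. [6] proved that it is PSPACE-complete to connect two solutions of a subset sum instance by moves involving at most three items. With Lemma 2 below, this already gives the hardness claim of our Theorem 2 for $k=3$ and $p=2$. Our Lemma 4 adapts their idea of merging and splitting items. Bousquet et al. [7] study the extremal length of reconfiguration sequences for independent sets. Our upper bound uses the same shortcut argument as their Lemma 9, which is a form of the Singleton bound [8]. Our main contribution is the lower bound that matches it.

## 3 Preference information from additive invariants

If $x$ and $y$ have the same value under one compatible utility, every explanation of $(x,y)$ stays in a level set of that utility. It is convenient to describe such level sets by several equations at once.

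**Definition 3 (System).** A *system* consists of finite sets of levels $S_1,\dots,S_n$, injective maps $\varphi_i:S_i\to\mathbb Z^d$, and a target $b\in\mathbb Z^d$. A *state* is a tuple $z\in\prod_iS_i$ with $\sum_i\varphi_i(z_i)=b$. A *$k$-move* joins two states that differ on at most $k$ criteria. We write $\operatorname{dist}_k(x,y)$ for the least number of $k$-moves leading from $x$ to $y$, which may be infinite.

**Lemma 2 (Realization).** *Fix $r\ge2$. From a system one can compute, in polynomial time, an identification of each $S_i$ with a scale $V_i$, and preference information $\mathcal P\subseteq\Delta_2\cup\dots\cup\Delta_r$, such that for all states $x,y$:*

*(a) if $\operatorname{dist}_r(x,y)<\infty$, then $(x,y)\in\mathcal E_r$;*

*(b) for every $k\ge2$, every $k$-explanation of $(x,y)$ has length at least $\operatorname{dist}_k(x,y)$.*

*Proof.* Let $B=1+\|b\|_\infty+2n\max_{i,a}\|\varphi_i(a)\|_\infty$ and $\lambda(w)=\sum_jB^jw_j$. An integer vector $w$ with $\|w\|_\infty<B$ and $\lambda(w)=0$ is zero, since its first nonzero coordinate would be divisible by $B$. Therefore $u_i=\lambda\circ\varphi_i$ is injective, and $z$ is a state exactly when $u(z):=\sum_iu_i(z_i)$ equals $\lambda(b)$.

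Order $S_i$ by increasing $u_i$, and identify it with $X_i=V_i=\{0,\dots,|S_i|-1\}$. Put $a\succsim a'$ in $\mathcal P$ whenever $a\ne a'$, $u(a)=u(a')$, the two alternatives differ on at most $r$ criteria, and they equal $0$ wherever they agree. These statements can be listed in polynomial time. The utility $u$ is compatible and strictly increasing, so each statement is a swap of order between 2 and $r$.

Common values cancel in an additive utility. Hence every $r$-move belongs to $\mathcal N$, which proves (a).

Along an explanation of $(x,y)$, the utility $u$ cannot increase. Since $u(x)=u(y)$, it is constant. Thus all terms are states, and the two ends of any dominance step are equal. Every step is therefore a $k$-move, which proves (b). ∎

**Remark 1.** Part (b) uses only the compatibility of $u$. It remains true if $\mathcal P$ is enlarged by any statements on $V$ that agree with $u$, up to the complete ranking of $V$. By Lemma 1, it also remains true if the attributes are enlarged to real intervals.

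**Example 2 (Example 1 continued).** The utility with values
$$u_1=(0,1,9),\quad u_2=(0,1,3),\quad u_3=(0,4,6),\quad u_4=(0,4,12)$$
is compatible, and $u(x)=u(y)=15$. Changing one criterion of $x$ either loses $2$, $6$, $8$ or $9$, or gains $1$, $3$, $4$ or $12$. No loss equals a gain, so no 2-move leaves $x$. Thus $(x,y)\in\mathcal N\setminus\mathcal E_2$, although $\mathcal P\subseteq\Delta_2$. The existence guarantee for binary scales already fails with three levels.

## 4 Length of explanations on arbitrary reference scales

### 4.1 The main result

Throughout, we put $K=(6k+14)2^k$ and $C_k=4K$.

**Theorem 1 (Length of shortest explanations).** *Let $2\le k<n$ and $2\le p_1\le\dots\le p_n$. Then*
$$\prod_{i=1}^{n-k}\frac{p_i}{C_k}\ \le\ L_k(p_1,\dots,p_n)\ <\ 2\prod_{i=1}^{n-k}p_i .$$
*The lower bound holds even for instances with $\mathcal P\subseteq\Delta_2$ and $(x,y)\in\mathcal E_2$.*

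We note three consequences.

- *The exponent is exact.* We have $(p/C_k)^{n-k}\le L_k(n;p)<2p^{n-k}$, so $L_k(n;p)=\Theta(p^{n-k})$ for fixed $n$ and $k$.
- *The $k$ finest scales do not matter.* They appear in neither bound.
- *The example of [1] is nearly optimal.* On its scales the upper bound is $2q+1$ steps, and the example needs $2q$.

### 4.2 A counter without shortcuts

The lower bound rests on the following construction.

**Lemma 3 (Counter).** *Let $k\ge2$, $m\ge1$ and $n=m+k$. Let $2\le Q_1\le\dots\le Q_m$ be even integers. There are a system with $n$ criteria and $|S_i|\le K\,Q_{\min(i,m)}$, and two states $x,y$, such that:*

*(a) $x$ and $y$ are joined by 2-moves, each changing two consecutive criteria;*

*(b) $\operatorname{dist}_k(x,y)\ge Q_1\cdots Q_m/2$.*

The proof is in Appendix A.1. In outline, the $m$ digits of a counter are the coefficients of a polynomial $s(Z)$, and the $n$ criteria store the coefficients of $(1-Z)^ks(Z)$. The stored vectors satisfy $k$ Vandermonde equations, as in a Reed–Solomon code [9]. Hence no change of at most $k$ coordinates turns one counter value into another.

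An increment is carried out by a sweep across the criteria, two at a time. A return sweep erases the messages left by the first, in the manner of Bennett's reversible computation [10]. The number of possible messages at each position depends only on $k$. This is why only a constant factor is lost per criterion.

**Example 3.** For $k=2$ and $n=4$, the digits $(s_1,s_2)$ are stored as
$$c=(s_1,\ s_2-2s_1,\ s_1-2s_2,\ s_2).$$
This vector satisfies $\sum_ic_i=\sum_i i\,c_i=0$, and any two of its coordinates determine it. With digits in $\{0,\dots,Q-1\}$, each coordinate takes $O(Q)$ values, while the counter takes $Q^2$ values.

*Proof of Theorem 1.* For the upper bound, take a shortest $k$-explanation $x^0,\dots,x^\ell$. By Lemma 1 we may assume that it lies in $V$. If $\ell+1>2p_1\cdots p_{n-k}$, then three terms agree on the first $n-k$ criteria. Two of them are $x^s$ and $x^t$ with $t\ge s+2$. They differ on at most $k$ criteria, and $(x^s,x^t)\in\mathcal N$ by transitivity. Deleting the terms between them gives a shorter $k$-explanation, a contradiction.

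For the lower bound, let $I=\{i:p_i\ge2K\}$, which is a final segment of $\{1,\dots,n\}$. If $|I|\le k$, the claimed bound is less than 1. It is then met by any dominance between distinct alternatives, with $\mathcal P=\emptyset$.

Otherwise, apply Lemma 3 to the criteria of $I$, with the radices $Q_i=2\lfloor p_i/(2K)\rfloor$ for $i\in I$, $i\le n-k$. These are nondecreasing and satisfy $p_i/(2K)\le Q_i\le p_i/K$, so every criterion $i\in I$ has at most $p_i$ levels. Give each criterion outside $I$ a single level, with vector zero. Lemma 2 with $r=2$ yields $\mathcal P\subseteq\Delta_2$ and a pair in $\mathcal E_2\subseteq\mathcal E_k$ whose $k$-explanations have length at least
$$\frac12\prod_{i\in I,\ i\le n-k}\frac{p_i}{2K}\ \ge\ \prod_{i\in I,\ i\le n-k}\frac{p_i}{4K}\ \ge\ \prod_{i=1}^{n-k}\frac{p_i}{C_k}.$$
The last inequality holds because the factors with $i\notin I$ are less than 1. ∎

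## 5 Explanations when preferences are expressed on small scales

The lower bound of Theorem 1 is informative only for scales with more than $C_k$ levels. One might hope that the good behavior of binary scales extends to three or four levels. This section shows that it does not.

### 5.1 Reducing the number of levels

**Lemma 4 (Scale reduction).** *Consider a system with $n$ criteria of at most $p$ levels, and a set $G$ of pairs of criteria. Let $(q,r)$ be $(3,2)$ or $(2,3)$. One can construct in polynomial time a system with at most $np+|G|p^2$ criteria of at most $q$ levels, and a map $z\mapsto\hat z$ from old states to new states, such that:*

*(a) if two states $z,z'$ differ exactly on a pair of $G$, then $\operatorname{dist}_r(\hat z,\hat z')<\infty$;*

*(b) $\operatorname{dist}_k(\hat z,\hat z')\ge\operatorname{dist}_k(z,z')$ for all states $z,z'$ and all $k\ge2$.*

*Proof.* A *token* is a pair $(i,a)$ with $a\in S_i$. Its vector is $(\mathbf e_i,\varphi_i(a))\in\mathbb Z^n\times\mathbb Z^d$, where $\mathbf e_i$ is the $i$th unit vector. The new criteria are *containers*, whose levels are sets of tokens.

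- Each token $(i,a)$ has a *single* container, with levels $\emptyset$ and $\{(i,a)\}$.
- Each pair of tokens $(i,a),(j,c)$ with $i<j$ and $\{i,j\}\in G$ has a *double* container, with levels $\emptyset$ and $\{(i,a),(j,c)\}$. If $q=3$, it also has the level $\{(i,a)\}$.

The vector of a level is the sum of the vectors of its tokens, so the levels of a container have distinct vectors. The target is $((1,\dots,1),b)$. A new state $w$ therefore holds exactly one token for each old criterion, and these tokens form an old state $\pi(w)$. Let $\hat z$ hold the tokens $(i,z_i)$ in their single containers, all other containers being empty. Then $\pi(\hat z)=z$.

(a) Suppose that $z,z'$ differ exactly on $\{i,j\}\in G$, with $i<j$. First move $(i,z_i)$ and $(j,z_j)$ into their double container. This is one 3-move if $q=2$, and two 2-moves if $q=3$. Next, empty this container and fill the double container of $(i,z'_i),(j,z'_j)$. This is a 2-move, because $\varphi_i(z_i)+\varphi_j(z_j)=\varphi_i(z'_i)+\varphi_j(z'_j)$. Finally, unload the new tokens into their single containers by the reverse of the first operation.

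(b) Consider a $k$-move from $w$ to $w'$. The levels of a container are nested, so each changed container either only loses tokens or only gains tokens. One of these two groups has at most $\lfloor k/2\rfloor$ containers, and these lose or gain at most $k$ tokens in total. Each criterion on which $\pi(w)$ and $\pi(w')$ differ accounts for one lost token and one gained token. Hence $\pi(w)$ and $\pi(w')$ differ on at most $k$ criteria. So $\pi$ maps $k$-moves to $k$-moves. ∎

### 5.2 The limits of term-by-term explanations

**Theorem 2 (Beyond binary scales and order 2).** *Fix $k\ge2$ and $p\ge2$ with $(k,p)\ne(2,2)$.*

*(i) For all $n>k$, we have $L_k(n;p)\ge2^{\lfloor n/C_k^2\rfloor-k-1}$.*

*(ii) Given scales with at most $p$ levels, preference information $\mathcal P$ on them, and $x,y\in V$, it is PSPACE-complete to decide whether $(x,y)\in\mathcal E_k$. Here $n$ is part of the input.*

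*Both claims hold with $\mathcal P\subseteq\Delta_2$ if $p\ge3$, and with $\mathcal P\subseteq\Delta_2\cup\Delta_3$ if $p=2$.*

For both parts, we take $(q,r)=(3,2)$ if $p\ge3$, and $(q,r)=(2,3)$ if $p=2$. Then $q\le p$ and $r\le k$.

*Proof of (i).* Let $n_0=\lfloor n/C_k^2\rfloor$. If $n_0\le k$, the bound is less than 1 and holds trivially. Otherwise, apply Lemma 3 with $n_0$ criteria and all $Q_i=2$. This gives at most $2K$ levels per criterion and $\operatorname{dist}_k(x,y)\ge2^{n_0-k-1}$.

Apply Lemma 4, with $G$ the set of pairs of consecutive criteria. The new system has at most $n_0(2K+4K^2)\le n$ criteria, and we add one-level criteria to reach $n$. The states $\hat x,\hat y$ are joined by $r$-moves, and $\operatorname{dist}_k(\hat x,\hat y)\ge2^{n_0-k-1}$. Lemma 2 concludes. ∎

Part (ii) is proved in Appendix A.2, by a reduction from nondeterministic constraint logic [11]. Thus, on three-level scales, a necessary preference can be verified in polynomial time, but deciding whether it has a 2-explanation is PSPACE-complete.

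**Corollary 1 (Growth rate).** *For each $k\ge2$ there are $\eta_k>0$ and $n_k$ such that*
$$p^{\eta_kn}\le L_k(n;p)\le p^n$$
*for all $n\ge n_k$ and all $p\ge2$ with $(k,p)\neq(2,2)$.*

*Proof.* The upper bound follows from Theorem 1. If $p\ge C_k^2$, the same theorem gives $L_k(n;p)\ge p^{(n-k)/2}$. If $p<C_k^2$, then $\log p$ is bounded in terms of $k$, and Theorem 2(i) suffices. ∎

## 6 Conclusion

For swaps of bounded order $k$, the worst-case length of an explanation is governed by the product of all scale sizes except the $k$ largest. This answers the first open question of [1], up to a constant factor per criterion. That paper also asks for an algorithm in the general case. Theorem 2 shows that none can always write down an explanation in polynomial time, since the instances of part (i) have size polynomial in $n$. It also shows that none can decide existence in polynomial time unless P = PSPACE.

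Two questions remain. First, our constant is large ($C_2=416$), and we have not determined the exact exponential growth rate of $L_2(n;p)$ for fixed $p\ge3$. Second, our instances are artificial and rely on indifferences between alternatives. It would be useful to find conditions on the elicitation process, other than the number of levels, that keep explanations short.

## References

[1] K. Belahcene, C. Labreuche, N. Maudet, V. Mousseau, W. Ouerdane. Explaining robust additive utility models by sequences of preference swaps. *Theory and Decision* 82, 2017. arXiv:1502.04593.

[2] S. Greco, V. Mousseau, R. Słowiński. Ordinal regression revisited: multiple criteria ranking using a set of additive value functions. *European Journal of Operational Research* 191, 2008.

[3] J. Hammond, R. Keeney, H. Raiffa. Even swaps: a rational method for making trade-offs. *Harvard Business Review* 76, 1998.

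[4] K. Belahcene, C. Labreuche, N. Maudet, V. Mousseau, W. Ouerdane. Comparing options with argument schemes powered by cancellation. *IJCAI*, 2019, 1537–1543.

[5] M. Amoussou, K. Belahcene, N. Maudet, V. Mousseau, W. Ouerdane. Des explications transitives questionnables au service de l'élicitation de préférences additives. *JIAF-JFPDA*, 2023.

[6] J. Cardinal, E. D. Demaine, D. Eppstein, R. A. Hearn, A. Winslow. Reconfiguration of satisfying assignments and subset sums: easy to find, hard to connect. arXiv:1805.04055.

[7] N. Bousquet, B. Durain, T. Pierron, S. Thomassé. Extremal independent set reconfiguration. arXiv:2301.02020.

[8] R. C. Singleton. Maximum distance $q$-nary codes. *IEEE Transactions on Information Theory* 10, 1964.

[9] I. S. Reed, G. Solomon. Polynomial codes over certain finite fields. *Journal of the SIAM* 8, 1960.

[10] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development* 17, 1973.

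[11] R. A. Hearn, E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science* 343, 2005. arXiv:cs/0205005.

[12] G. Viglietta. Partial searchlight scheduling is strongly PSPACE-complete. *CCCG*, 2013.

## A Proofs

### A.1 Proof of Lemma 3

**Step 1: the code.** Let $M=Q_1\cdots Q_m$. A *time* is an element of $\mathbb Z/M\mathbb Z$. Its parity is well defined because $M$ is even. Write a time in mixed radix as
$$t=s_1(t)+Q_1s_2(t)+\dots+Q_1\cdots Q_{m-1}s_m(t),\qquad 0\le s_j(t)<Q_j,$$
and set $s_j(t)=0$ for $j\notin\{1,\dots,m\}$. With $\gamma_r=(-1)^r\binom kr$, define for $1\le i\le n$
$$c_i(t)=\sum_{r=0}^k\gamma_r\,s_{i-r}(t),\qquad g_i=(1,i,\dots,i^{k-1})\in\mathbb Z^k .$$

Since $\gamma_0=1$, the digits can be recovered one after another from $c(t)$, so $t\mapsto c(t)$ is injective. Since $\sum_r|\gamma_r|=2^k$ and the radices are nondecreasing, $c_i$ takes at most $2^kQ_{\min(i,m)}$ values.

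The $k$th finite difference of a polynomial of degree less than $k$ vanishes. Thus $\sum_r\gamma_rg_{j+r}=0$ for $1\le j\le m$, and consequently
$$\sum_{i=1}^nc_i(t)\,g_i=0\quad\text{for every time }t. \tag{1}$$
Any $k$ of the vectors $g_i$ form a Vandermonde matrix, so they are linearly independent.

**Step 2: the messages.** Put $\delta_j(t)=s_j(t+1)-s_j(t)$. For $0\le i\le n$, define the *message*
$$\mu_i(t)=(\delta_{i-k+1}(t),\dots,\delta_i(t)).$$
In particular, $\mu_0(t)=\mu_n(t)=0$. We need three facts.

**(F1)** *For each $i$, the message $\mu_i$ takes at most $k+2$ values.*

Let $J$ be the first index in $\{1,\dots,m\}$ with $s_J(t)\ne Q_J-1$, or $J=m+1$ if there is none. Then $\delta_j(t)=1-Q_j<0$ for $1\le j<J$, and $\delta_J(t)=1$ if $J\le m$. All other $\delta_j(t)$ vanish. So $\mu_i$ has one value for all $J\le i-k$, one value for all $J>i$, and at most $k$ further values.

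**(F2)** *There are maps $\rho_0,\dots,\rho_n$ with values in $\mathbb Z^k$, with $\rho_0=\rho_n=0$, such that for all $t$ and $1\le i\le n$,*
$$\bigl(c_i(t+1)-c_i(t)\bigr)g_i=\rho_i(\mu_i(t))-\rho_{i-1}(\mu_{i-1}(t)).$$

Indeed,
$$\sum_{l=1}^i\bigl(c_l(t+1)-c_l(t)\bigr)g_l=\sum_{j=1}^i\delta_j(t)\sum_{r=0}^{\min(k,\,i-j)}\gamma_rg_{j+r}.$$
The inner sum vanishes for $j\le i-k$. The right side therefore depends only on $i$ and $\mu_i(t)$, and we call it $\rho_i(\mu_i(t))$. It is an empty sum for $i=0$, and it vanishes for $i=n$ by (1).

**(F3)** *Let $1\le i\le n$ and $\varepsilon\in\{0,1\}$. If two times $f,t$ satisfy $\mu_{i-1}(f)=\mu_{i-1}(t)$ and $c_i(f+\varepsilon)=c_i(t+\varepsilon)$, then $\mu_i(f)=\mu_i(t)$ and $c_i(f)=c_i(t)$.*

For the first equality it suffices to show $\delta_i(f)=\delta_i(t)$. Both vanish if $i>m$. Both also vanish if $2\le i\le m$ and the common value of $\delta_{i-1}$ is nonnegative, because then no carry reaches digit $i$. In the remaining cases, all digits below $i$ are maximal at times $f$ and $t$, and zero at times $f+1$ and $t+1$. Since $\gamma_0=1$, the hypothesis gives $s_i(f+\varepsilon)=s_i(t+\varepsilon)$. Both increments add 1 modulo $Q_i$ to digit $i$, so $\delta_i(f)=\delta_i(t)$.

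Now (F2) and $g_i\ne0$ give $c_i(f+1)-c_i(f)=c_i(t+1)-c_i(t)$. The second equality follows.

**Step 3: the levels.** For $1\le i<n$, *link* $i$ joins criteria $i$ and $i+1$. Let $e$ be a time, let $t\in\{e,e+1\}$, and let $1\le h\le n$. The *configuration* $z(t,e,h)$ is defined as follows.

- Link $i$ has the label $(\text{busy},\ e\bmod2,\ \mu_i(e))$ if $i<h$, and the label $(\text{idle},\ t\bmod2)$ if $i\ge h$.
- A criterion is *busy* if all its links are busy. Thus criterion $i$ is busy when $i<h$ or $i=h=n$.
- The *value* $v_i$ of criterion $i$ is $c_i(e)$ if it is busy, and $c_i(t)$ otherwise.
- The *level* of criterion $i$ consists of its value and the labels of its one or two links.

Let $S_i$ be the set of levels that criterion $i$ takes in configurations. To count them, fix the value. There are at most 2 levels whose links are all idle. There are at most $2(k+2)$ busy levels, by (F1) and because the value and $\mu_{i-1}$ determine $\mu_i$ by (F3). There are at most $4(k+2)$ levels with a busy left link and an idle right link. No other kind occurs, so
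$$|S_i|\le(6k+14)\,2^kQ_{\min(i,m)}=K\,Q_{\min(i,m)}.$$

**Step 4: the invariants.** Suppose that a level of criterion $i$ has a busy left link with message $\mu$, an idle right link, and different parities on these two links. We then put $\kappa_i=\rho_{i-1}(\mu)$. For all other levels we put $\kappa_i=0$. A tuple in $\prod_iS_i$ is declared to be a state when:

- **(I1)** the two ends of each link give it the same label;
- **(I2)** $\sum_i(v_ig_i+\kappa_i)=0$.

This is a system with target 0. For (I1), use one coordinate for each link and each possible label. The left end contributes $+1$ if it gives the link that label, and the right end contributes $-1$ if it does. Use $k$ further coordinates for (I2). The vector of a level reveals its labels, hence $\kappa_i$, hence $v_i$. So the maps $\varphi_i$ are injective.

Every configuration is a state. Condition (I1) holds by construction. If $t=e$ or $h\in\{1,n\}$, the values form the vector $c(t)$ or $c(e)$ and all $\kappa_i$ vanish, so (I2) is (1). Otherwise $t=e+1$ and $1<h<n$, and (1) and (F2) give
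$$\sum_iv_ig_i=-\sum_{i<h}\bigl(c_i(e+1)-c_i(e)\bigr)g_i=-\rho_{h-1}(\mu_{h-1}(e))=-\kappa_h ,$$
while all other $\kappa_i$ vanish.

Take $x=z(0,0,1)$ and $y=z(M/2,M/2,1)$. The configurations $z(t,e,h)$ and $z(t,e,h+1)$ differ exactly on criteria $h$ and $h+1$. Moreover,
$$z(e,e,n)=z(e+1,e,n),\qquad z(e+1,e,1)=z(e+1,e+1,1).$$
Raising $h$ from 1 to $n$ and lowering it again therefore leads from $z(e,e,1)$ to $z(e+1,e+1,1)$. This proves (a).

**Step 5: there are no shortcuts.**

**Claim.** *If a state $z'$ differs from $z(t,e,h)$ on at most $k$ criteria, then $z'$ is a configuration $z(t',e',h')$ with $t'\in\{t-1,t,t+1\}$.*

Let $U$ be the set of unchanged criteria, so that $|U|\ge n-k\ge1$.

*Choice of $h'$, $e'$ and $t'$.* No level has an idle left link and a busy right link. By (I1), there is an $h'\in\{1,\dots,n\}$ such that the busy links of $z'$ are exactly the links $i<h'$. Within a level, two links of the same kind have the same parity. Hence all busy links of $z'$ have one parity $\alpha$, and all idle links have one parity $\beta$. If there is no busy link, let $\alpha$ be the parity of $e$. If there is no idle link, let $\beta$ be the parity of $t$.

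If a criterion of $U$ has a busy link, then $\alpha\equiv e\pmod 2$. If it has an idle link, then $\beta\equiv t\pmod 2$. Since $U\neq\emptyset$, at least one of these congruences holds.

- If $\alpha\equiv e$, let $e'=e$, and let $t'$ be the element of $\{e,e+1\}$ with parity $\beta$.
- Otherwise, let $t'=t$, and let $e'$ be the element of $\{t-1,t\}$ with parity $\alpha$.

In both cases $e'$ has parity $\alpha$, $t'$ has parity $\beta$, and $t'=e'+\varepsilon$ with $\varepsilon\in\{0,1\}$. Also $t'\in\{t-1,t,t+1\}$. Furthermore,
$$e'=e\ \text{ if a criterion of $U$ has a busy link},\qquad t'=t\ \text{ if a criterion of $U$ has an idle link}. \tag{2}$$

*Recovering the stored vector.* Let $v'_i$ be the values of $z'$. Let $\mu'_i$ be the messages on its busy links, and put $\mu'_0=\mu'_n=0$. Every level comes from some configuration. So for each criterion $i$ that is busy in $z'$, there is a time $f_i$ with
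$$v'_i=c_i(f_i),\qquad\mu'_{i-1}=\mu_{i-1}(f_i),\qquad\mu'_i=\mu_i(f_i).$$
If also $i\in U$, we choose $f_i=e$. Define
$$a_i=\begin{cases}c_i(f_i+\varepsilon)&\text{if $i$ is busy in }z',\\ v'_i&\text{otherwise.}\end{cases}$$
By (F2),
$$\sum_ia_ig_i=\sum_iv'_ig_i+\varepsilon\sum_{i\text{ busy}}\bigl(\rho_i(\mu'_i)-\rho_{i-1}(\mu'_{i-1})\bigr).$$
The last sum telescopes. It equals $0$ if $h'\in\{1,n\}$, and $\rho_{h'-1}(\mu'_{h'-1})$ otherwise. Since $\varepsilon=1$ exactly when $\alpha\ne\beta$, the second term on the right equals the sum of the $\kappa_i$ in $z'$. By (I2), $\sum_ia_ig_i=0$.

For $i\in U$ we have $a_i=c_i(t')$. Indeed, if $i$ is busy, then $f_i=e=e'$ by (2). If it is not, then $a_i=c_i(t)$, and $t=t'$ by (2). Thus $a-c(t')$ has at most $k$ nonzero coordinates, and $\sum_i(a_i-c_i(t'))g_i=0$ by (1). Linear independence forces
$$a=c(t'). \tag{3}$$

*Identifying $z'$.* By (3), every criterion $i$ that is not busy has value $c_i(t')$. The busy criteria form an initial segment, and we treat them in increasing order, starting from $\mu'_0=\mu_0(e')$. Let $i$ be busy, and suppose that $\mu'_{i-1}=\mu_{i-1}(e')$. Then $\mu_{i-1}(f_i)=\mu_{i-1}(e')$, and (3) gives $c_i(f_i+\varepsilon)=c_i(e'+\varepsilon)$. By (F3), $\mu'_i=\mu_i(e')$ and $v'_i=c_i(e')$.

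All values and labels of $z'$ are therefore those of $z(t',e',h')$. This proves the claim.

**Step 6: the distance.** By the claim and induction, the states of any sequence of $k$-moves starting at $x$ can be written as configurations $z(t,e,h)$, where $t$ starts at 0 and changes by at most 1 modulo $M$ at each move. If $z(t,e,h)=y$, then all links are idle, so $h=1$ and $c(t)=c(M/2)$. By injectivity, $t=M/2$. Reaching $y$ therefore takes at least $M/2$ moves, which proves (b). ∎

### A.2 Proof of Theorem 2(ii)

**Membership.** By Lemma 1, it suffices to guess an explanation in $V$ one term at a time. Each step is checked in polynomial time by linear programming, and only the current term is stored. So the problem is in NPSPACE, which equals PSPACE by Savitch's theorem.

**Hardness.** We use the following result of Hearn and Demaine [11, Corollary 6 and Theorem 12 of the arXiv version]. Take a simple graph of maximum degree 3 with edge weights in $\{1,2\}$. Call an orientation *legal* if every vertex has incoming weight at least 2. Given two legal orientations $O$ and $O'$, it is PSPACE-complete to decide whether $O'$ can be reached from $O$ by reversing one edge at a time through legal orientations.

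To prevent $k$-moves from doing more than single reversals can, we subdivide the edges. The argument is akin to the equivalence between constraint logic and its asynchronous variant [12].

Replace each edge by a path of $k$ *links*, each with the weight of that edge. The criteria are the vertices of the subdivided graph, and a level of a vertex is an orientation of its links. At an original vertex we require incoming weight at least 2. At a new vertex we require at least one incoming link. Each criterion has at most 8 levels.

Fix a reference direction for each link, and use one coordinate per link. Its tail contributes $+1$, and its head $-1$, whenever that vertex's level gives the link the reference direction. With target 0, this is a system, and its states are the orientations of the links that meet all the requirements. Let $x$ and $y$ be the states obtained by orienting each path as in $O$ and $O'$, respectively.

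*If $O'$ is reachable from $O$, then $x$ and $y$ are joined by 2-moves, each changing the two ends of a link.* To simulate a legal reversal of an edge that points to $v$, reverse its links one by one, starting at $v$. The vertex $v$ keeps enough incoming weight because the reversal is legal. Each new vertex keeps an incoming link, and the other end of the edge can only gain weight.

*If $\operatorname{dist}_k(x,y)<\infty$, then $O'$ is reachable from $O$.* Say that an edge *feeds* its end $v$ in a state if its link at $v$ points to $v$. The requirement at the new vertices then forces all its links to point towards $v$. So an edge feeds at most one end. A single $k$-move cannot take it from feeding one end to feeding the other, since all $k+1$ vertices of its path would change.

Let $x=z^0,\dots,z^\ell=y$ be a sequence of $k$-moves. Let $O_j$ orient each edge towards the end that it fed most recently among $z^0,\dots,z^j$. Then $O_0=O$ and $O_\ell=O'$.

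Suppose that $O_j$ and $O_{j+1}$ differ on an edge. That edge feeds some end $v$ in $z^{j+1}$. It does not feed $v$ in $z^j$, because $O_j$ points it away from $v$. By the previous observation, it does not feed its other end in $z^j$ either.

Every orientation that agrees with $O_j$ on the edges that feed an end in $z^j$ is legal, because those edges already supply weight at least 2 to each original vertex. So the edges on which $O_j$ and $O_{j+1}$ differ can be reversed one at a time through legal orientations. Hence $O'$ is reachable from $O$.

Finally, apply Lemma 4 with $G$ the set of links, and then Lemma 2, using the pair $(q,r)$ chosen in Section 5.2. For fixed $k$ this takes polynomial time. It produces scales with at most $p$ levels and $\mathcal P\subseteq\Delta_2\cup\dots\cup\Delta_r$. If $O'$ is reachable from $O$, then $(\hat x,\hat y)\in\mathcal E_r\subseteq\mathcal E_k$. Conversely, if $(\hat x,\hat y)\in\mathcal E_k$, then $\operatorname{dist}_k(x,y)\le\operatorname{dist}_k(\hat x,\hat y)<\infty$, so $O'$ is reachable from $O$. ∎
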